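# Every Distribution Has a Gaussian-Like Privacy Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a random vector with finite nonsingular covariance. We show that for every additive Gaussian channel acting on a Gaussian vector with that covariance, some channel acting on $Y$ does at least as well in three respects at once: MMSE matrix, mutual information, and maximal correlation. We also determine the rate–distortion–privacy region of an i.i.d. source with square-integrable data, when the encoder may randomize and leakage is measured by maximal correlation. It follows that, among pairs $(X,Y)$ with given covariance of $Y$ and given maximal correlation, the Gaussian pair with equal canonical correlations has the smallest region. The region is strictly larger whenever $Y$ is not Gaussian. The filters depend on the law of $Y$. They are built from exponential families with conjugate priors, directly for finite alphabets and by a limit in general.

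## I. Introduction and Preliminaries

Alice holds data $Y\in\mathbb R^d$ that depend on a secret $X$. She passes $Y$ through a *privacy filter* $P_{Z|Y}$, so that $X-Y-Z$ is a Markov chain, and gives $Z$ to Bob. Bob should be able to estimate $Y$, but no function of $X$. Asoodeh, Alajaji and Linder [1] formalized the second requirement as *$\varepsilon$-strong estimation privacy*:
$$\mathsf{mmse}(f(X)|Z)\ge(1-\varepsilon)\,\mathsf{var}(f(X))\quad\text{for all square-integrable } f.$$
They showed that this is equivalent to $\rho_m^2(X;Z)\le\varepsilon$, where $\rho_m$ is the maximal correlation.

For Gaussian data, additive Gaussian noise is an ideal filter. At a given estimation error it carries the least possible information, and no nonlinear function of $Y$ is easier to estimate than the linear ones. It was suggested in [1] that Gaussian data are the worst case. The argument there keeps the additive noise when $Y$ is not Gaussian, and we show in Proposition 1 that the resulting bound is false. The journal version [2] gives such a bound for Gaussian $Y$.

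In this paper we prove that Gaussian data are indeed the worst case, even under a rate constraint, once the filter is adapted to $Y$. Let $\Sigma=\mathsf{cov}(Y)$ be finite and nonsingular, and let $\mathsf{MMSE}(Y|Z)=\mathbb E[\mathsf{cov}(Y|Z)]$. For $0\prec\Delta\preceq\Sigma$ put
$$R(\Delta)=\frac12\log\frac{\det\Sigma}{\det\Delta},\qquad t(\Delta)=\lambda_{\max}\big(I_d-\Sigma^{-1/2}\Delta\Sigma^{-1/2}\big).$$
These are the mutual information and the squared maximal correlation of the Gaussian test channel with error matrix $\Delta$. Our main result (Theorem 2) is that every such $Y$ admits a filter with
$$\mathsf{MMSE}(Y|Z)\preceq\Delta,\qquad I(Y;Z)\le R(\Delta),\qquad \rho_m^2(Y;Z)=t(\Delta).\tag{1}$$
The first two conditions are Shannon's theorem that Gaussian sources are the hardest to compress. The third says that this can be done with the smallest maximal correlation compatible with the first, since linear functions alone force $\rho_m^2\ge t(\Delta)$.

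When $\Delta$ is proportional to $\Sigma$, we obtain more. The rate is strictly below $R(\Delta)$ unless $Y$ is Gaussian, and Bob's posterior probability of any event concentrates around its prior probability (Theorem 3 and Corollary 1). A coding theorem for maximal correlation (Theorem 1) turns (1) into a statement about block codes (Theorem 4).

The standard filters meet only two of the three conditions in (1).

- Additive Gaussian noise meets the first two.
- Erasure, used in [1], meets the first and third. However, it discloses $Y$ with positive probability, and it has infinite rate for continuous $Y$.
- Adding an independent copy of $Y$ meets the first and third for $\Delta=\Sigma/2$, by the theorem of Dembo, Kagan and Shepp [3]. For non-Gaussian $Y$ with finite differential entropy, its rate exceeds $R(\Delta)$ by the entropy power inequality.

Estimation-theoretic tradeoffs without a rate constraint are studied in [2], [4], [5]. Source coding with a privacy constraint goes back to Yamamoto [6], who used equivocation. Li and El Gamal [7] used maximal correlation as a secrecy criterion for ciphers.

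Our construction draws on several sources. We represent $Y$ as an observation from an exponential family with a Diaconis–Ylvisaker conjugate prior [8]. For *given* conjugate pairs, the value of the maximal correlation was found for the classical families in [9], and a Brascamp–Lieb argument for log-concave base measures appears in [10]. Here the law of $Y$ is prescribed and the family has to be found. We find it by minimizing a real-variable analogue of the functional that defines balanced metrics in Kähler geometry [11], [12], which is related to the moment measures of Cordero-Erausquelin and Klartag [13]. The rate bound combines Efroimovich's use of Fisher information (see [14]) with a variant of a transport inequality of Kolesnikov [15].

Throughout, logarithms are natural, alphabets are standard Borel, and $\gamma$ is the $N(0,I_d)$ density. We use the following standard facts.

- $\rho_m^2(X;Z)=\sup_f\mathsf{var}(\mathbb E[f(X)|Z])/\mathsf{var}(f(X))$. Hence $\rho_m(X;Z)\le\rho_m(X;Y)\rho_m(Y;Z)$ when $X-Y-Z$.
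- For i.i.d. pairs, $\rho_m(X^n;Z^n)=\rho_m(X;Z)$ [16].
- On Euclidean spaces, $I$ and $\rho_m$ are lower semicontinuous under weak convergence of the joint law.

Section II gives the coding theorem. Section III constructs the filter for finite alphabets. Section IV treats general distributions and proves that the Gaussian pair is the worst case.

## II. Strong Estimation Privacy at a Finite Rate

Let $(X^n,Y^n)$ consist of i.i.d. copies of $(X,Y)$, where $\mathbb E|Y|^2<\infty$.

**Definition 1.** A triple $(R,\Delta,\varepsilon)$, with $R,\varepsilon\ge0$ and $\Delta\succeq0$, is *achievable* if for every $\delta>0$ and all large $n$ there is a channel $P_{M|Y^n}$ with at most $e^{n(R+\delta)}$ outputs such that
$$\frac1n\sum_{i=1}^n\mathsf{MMSE}(Y_i|M)\preceq\Delta+\delta I_d,\qquad \rho_m^2(X^n;M)\le\varepsilon+\delta .$$
The closed set of achievable triples is denoted by $\mathcal R(X;Y)$.

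The encoder may use private randomness, but it shares none with Bob. The privacy condition covers every function of the whole sequence $X^n$, including indicators of exponentially rare events.

**Theorem 1.** *$\mathcal R(X;Y)$ is the closure of the set of triples for which some $Z$ with $X-Y-Z$ satisfies*
$$I(Y;Z)\le R,\qquad \mathsf{MMSE}(Y|Z)\preceq\Delta,\qquad \rho_m^2(X;Z)\le\varepsilon .$$

*Proof.* For the converse, let $\tau$ be an independent uniform index in $\{1,\dots,n\}$ and put $Z=(M,\tau)$. Then $(X_\tau,Y_\tau)\sim P_{XY}$ and $X_\tau-Y_\tau-Z$. We have
$$I(Y_\tau;Z)=\frac1n\sum_iI(Y_i;M)\le\frac1nI(Y^n;M),$$
and $\mathsf{MMSE}(Y_\tau|Z)$ is the average error matrix. Finally, for every $f$,
$$\mathsf{var}(\mathbb E[f(X_\tau)|Z])=\frac1n\sum_i\mathsf{var}(\mathbb E[f(X_i)|M])\le\rho_m^2(X^n;M)\,\mathsf{var}(f(X)).$$
Achievability is proved in the Appendix. ∎

**Remark 1.** The error and privacy parts of the converse do not require $M$ to be finite. So the tensorization of the strong tradeoff, proved for memoryless filters in [1, Proposition 2], holds for all filters. In particular, contrary to the discussion preceding that proposition, long blocks do not improve the per-letter error under perfect privacy.

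## III. The Balanced Filter for Finite Alphabets

In this section $Y$ takes the values $y_1,\dots,y_m\in\mathbb R^d$ with probabilities $\mu_i>0$. It has mean zero and nonsingular covariance $\Sigma$. Fix $0<t<1$ and put
$$\beta=\frac{1-t}{t},\qquad\text{so that}\quad t=\frac1{1+\beta}.$$

### A. Construction

For $\psi\in\mathbb R^m$ define
$$\Lambda_\psi(\theta)=\log\sum_i\mu_ie^{\langle\theta,y_i\rangle-\psi_i},\qquad
F(\psi)=\sum_i\mu_i\psi_i-\frac1\beta\log\int_{\mathbb R^d}e^{-\beta\Lambda_\psi(\theta)}d\theta .$$

**Lemma 1.** *The function $F$ attains its minimum. Let $\psi$ be a minimizer and write $\Lambda=\Lambda_\psi$. Given $Y=y_i$, draw $\Theta$ from the density proportional to*
$$\exp\big(\langle\theta,y_i\rangle-(1+\beta)\Lambda(\theta)\big).\tag{2}$$
*Then $\Theta$ has density $p\propto e^{-\beta\Lambda}$, and $U=\mathbb E[Y|\Theta]$ satisfies*
$$\mathsf{cov}(U)=t\Sigma,\qquad \mathbb E[U|Y]=tY.\tag{3}$$
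*Moreover, for every positive function $f$,*
$$\mathbb E\big[\mathbb E[f(Y)|\Theta]^{-\beta}\big]\le\exp\big(-\beta\,\mathbb E\log f(Y)\big),\tag{4}$$
*and $\rho_m^2(Y;\Theta)=t$.*

We call (2) the *balanced filter* with parameter $t$.

*Proof.* Adding $c+\langle b,y_i\rangle$ to $\psi_i$ replaces $\Lambda_\psi(\theta)$ by $\Lambda_\psi(\theta-b)-c$. Since $\mathbb EY=0$, this leaves $F$ unchanged. It therefore suffices to minimize over
$$H=\Big\{\psi:\ \sum_i\mu_i\psi_i=0,\ \ \sum_i\mu_i\psi_iy_i=0\Big\}.$$
For nonzero $(\theta,\psi)\in\mathbb R^d\times H$, the vector $(\langle\theta,y_i\rangle-\psi_i)_i$ is nonzero and has $\mu$-mean zero. Its largest entry is thus positive. By homogeneity and compactness, there is $\kappa>0$ with
$$\Lambda_\psi(\theta)\ge\kappa(|\theta|+|\psi|)+\log\min_i\mu_i\qquad(\psi\in H).$$
Hence $F$ is finite and smooth, and $F(\psi)\ge\kappa|\psi|-C$ on $H$. So a minimizer exists.

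Put $\pi_i(\theta)=\mu_ie^{\langle\theta,y_i\rangle-\psi_i-\Lambda(\theta)}$. These numbers sum to one, and the equation $\partial F/\partial\psi_i=0$ reads
$$\int\pi_i(\theta)p(\theta)\,d\theta=\mu_i .$$
Thus $p(\theta)\pi_i(\theta)$ is a joint law whose $Y$-marginal is $\mu$ and whose conditional law of $\Theta$ is (2). Under this law,
$$\nabla\Lambda(\Theta)=U,\qquad\nabla^2\Lambda(\Theta)=\mathsf{cov}(Y|\Theta).$$
Both are bounded and $p$ decays exponentially, so we may integrate by parts. This gives $\mathbb E\nabla^2\Lambda(\Theta)=\beta\,\mathbb E[UU^{\mathsf T}]$, and therefore $\Sigma=(1+\beta)\,\mathsf{cov}(U)$. The gradient of (2) integrates to zero, which gives $y_i=(1+\beta)\mathbb E[U|Y=y_i]$. This proves (3).

Replacing $\psi_i$ by $\psi_i-\log f(y_i)$ adds $\log\mathbb E[f(Y)|\Theta=\theta]$ to $\Lambda(\theta)$. Since $\psi$ is a minimizer,
$$0\le-\mathbb E\log f(Y)-\frac1\beta\log\mathbb E\big[\mathbb E[f(Y)|\Theta]^{-\beta}\big],$$
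which is (4).

Finally, take $f=1+s\varphi$ with $\varphi$ bounded and centered, and let $s\to0$. The terms of order $s^2$ in (4) give
$$(1+\beta)\,\mathbb E\big[\mathbb E[\varphi(Y)|\Theta]^2\big]\le\mathbb E\varphi(Y)^2.\tag{5}$$
By (3), linear functions attain equality. ∎

**Example 1.** If $Y$ is a centered Bernoulli variable with parameter $a$, Bob's posterior probability has the $\mathrm{Beta}(\beta a,\beta(1-a))$ law. For $Y\sim N(0,1)$, the continuous analogue of the stationarity equation is solved by $\Lambda(\theta)=(1-t)\theta^2/2$. In that case (2) is an additive Gaussian channel, up to scaling.

### B. The Rate of the Balanced Filter

Let $S$ be the Knothe–Rosenblatt map that sends $\gamma$ to $p$. The $k$th coordinate of $S^{-1}(\theta)$ is the standard normal quantile of the conditional distribution function of $\Theta_k$ at $\theta_k$, given $\theta_1,\dots,\theta_{k-1}$. The density $p$ is smooth and positive, and both $p$ and $\nabla p$ decay exponentially. Hence $S$ is a $C^1$ diffeomorphism of $\mathbb R^d$, and its Jacobian $DS$ is triangular with positive diagonal.

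Put $Z=S^{-1}(\Theta)\sim\gamma$ and
$$Q(z)=\operatorname{tr}\big(DS(z)^{\mathsf T}\,\nabla^2\Lambda(S(z))\,DS(z)\big).$$
The next lemma is the counterpart for $S$ of an inequality proved for the Brenier map in [15].

**Lemma 2.** $\mathbb EQ(Z)\le d/\beta$.

*Proof.* Write $p=e^{-V}$, so that $V$ is convex and $\nabla^2V=\beta\nabla^2\Lambda$. For $u\in\mathbb R^d$ set
$$S_\pm(z)=S(z\pm u),\qquad \bar S=\frac{S_++S_-}2,\qquad g_u=\frac{V(S_+)+V(S_-)}2-V(\bar S)\ge0 .$$
The map $\bar S$ is triangular with positive diagonal derivatives, so it is injective. The arithmetic–geometric mean inequality on the diagonal gives $\det D\bar S\ge(\det DS_+\det DS_-)^{1/2}$. Since $e^{-V(S)}\det DS=\gamma$,
$$1\ge\int e^{-V(\bar S)}\det D\bar S\,dz\ge\int e^{g_u(z)}\sqrt{\gamma(z+u)\gamma(z-u)}\,dz=e^{-|u|^2/2}\,\mathbb Ee^{g_u(Z)} .$$
By Jensen's inequality, $\mathbb Eg_u(Z)\le|u|^2/2$.

Now take $u=se_j$ and let $s\to0$. Pointwise,
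$$g_u/s^2\to\tfrac12\big\langle DS\,e_j,\nabla^2V(S)\,DS\,e_j\big\rangle .$$
Apply Fatou's lemma and sum over $j$. ∎

For a density $q$ let $J(q)=\int|\nabla q|^2/q$, and let $J(Z|Y)=\mathbb E\,J(P_{Z|Y})$. For $q$ of finite variance, Stam's inequality states that the differential entropy satisfies
$$h(q)\ge\frac d2\log\frac{2\pi e\,d}{J(q)}.\tag{6}$$
Equality holds only if $q$ is Gaussian with covariance a multiple of $I_d$ [17].

**Lemma 3.** *We have $J(Z|Y)\le d/(1-t)$, and*
$$I(Y;\Theta)=I(Y;Z)\le\frac d2\log\frac1{1-t}.$$

*Proof.* Given $Y=y_i$, the density of $Z$ is $\gamma(z)\pi_i(S(z))/\mu_i$. Its logarithmic gradient is
$$-z+DS(z)^{\mathsf T}\big(y_i-\nabla\Lambda(S(z))\big).$$
Given $Z$, the second term has mean zero and second moment $Q(Z)$. Therefore
$$J(Z|Y)=d+\mathbb EQ(Z)\le d+\frac d\beta=\frac d{1-t}.$$
By (6) and Jensen's inequality,
$$I(Y;Z)=h(\gamma)-h(Z|Y)\le\frac d2\log\frac{J(Z|Y)}d.\tag{7}$$
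The lemma follows. ∎

### C. Arbitrary Error Matrices

**Lemma 4.** *If $Y$ has a finite alphabet, then for every $0\prec\Delta\preceq\Sigma$ some filter satisfies* (1).

*Proof.* After a linear change of coordinates, we may assume $\Sigma=I_d$ and
$$\Delta=\operatorname{diag}(1-t_1,\dots,1-t_d),\qquad 1>t_1\ge\dots\ge t_d\ge t_{d+1}:=0 .$$
Define $s_k\in[0,1)$ by $1-s_k=(1-t_k)/(1-t_{k+1})$. Let $\Pi_k$ be the projection onto the first $k$ coordinates.

We release outputs in stages $k=d,d-1,\dots,1$. Let $W$ denote the outputs released before stage $k$. Given $W$, apply the balanced filter with parameter $s_k$ to the centered conditional law of $\Pi_kY$, viewed in $\mathbb R^k$. Call the output $\Theta^{(k)}$. If $s_k=0$, release nothing.

Every posterior gives positive weight to every $y_i$, so Lemma 1 applies at each stage. The minimizer can be chosen as a Borel function of the weights. Indeed, the set of pairs (weights, minimizer) is closed in the product of the open simplex with Euclidean space, and we may take the lexicographically first minimizer of least norm. Let $Z$ be the list of all outputs.

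*Rate.* By the chain rule and Lemma 3,
$$I(Y;Z)\le\sum_k\frac k2\log\frac1{1-s_k}=\frac12\sum_k\log\frac1{1-t_k}=R(\Delta).$$

*Maximal correlation.* Given $W$, the new output depends on $Y$ only through $\Pi_kY$. So for every $f$, Lemma 1 gives
$$\mathsf{mmse}(f(Y)|W,\Theta^{(k)})\ge(1-s_k)\,\mathsf{mmse}(f(Y)|W).$$
Since $\prod_k(1-s_k)=1-t_1$, we obtain $\rho_m^2(Y;Z)\le t_1=t(\Delta)$.

*Error.* Write $s=s_k$, $\Pi=\Pi_k$ and $\Pi^\perp=I_d-\Pi$. Put
$$\xi=Y-\mathbb E[Y|W],\qquad C=\mathsf{cov}(Y|W),\qquad U=\mathbb E[\Pi\xi\,|\,W,\Theta^{(k)}].$$
By (3), $\mathbb E[U|Y,W]=s\Pi\xi$ and $\mathsf{cov}(U|W)=s\Pi C\Pi$. Hence
$$\mathsf{cov}(\xi-U|W)=C-sC\Pi-s\Pi C+s\Pi C\Pi=(1-s)C+s\Pi^\perp C\Pi^\perp .$$
Averaging over $W$,
$$\mathsf{MMSE}(Y|W,\Theta^{(k)})\preceq(1-s)\,\mathsf{MMSE}(Y|W)+s\,\Pi^\perp\,\mathsf{MMSE}(Y|W)\,\Pi^\perp .$$
The right side is monotone in $\mathsf{MMSE}(Y|W)$. Applied to a diagonal matrix, it multiplies the first $k$ entries by $1-s_k$ and keeps the others. Starting from $I_d$, we end with the entries $\prod_{k\ge i}(1-s_k)=1-t_i$. Thus $\mathsf{MMSE}(Y|Z)\preceq\Delta$.

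Testing the first coordinate of $Y$ now shows that $\rho_m^2(Y;Z)\ge t_1$. ∎

## IV. General $(X,Y)$: Gaussian Data as the Worst Case

From now on, $Y$ is any random vector with finite nonsingular covariance $\Sigma$, and we take $\mathbb EY=0$. Fix increasing finite partitions $\mathcal P_n$ of $\mathbb R^d$ that generate the Borel sets. Put $Y_{(n)}=\mathbb E[Y|\mathcal P_n]$. Then $Y_{(n)}\to Y$ in $L^2$, and $\Sigma_n=\mathsf{cov}(Y_{(n)})\to\Sigma$. In particular, $\Sigma_n$ is nonsingular for large $n$.

**Theorem 2.** *For every $0\prec\Delta\preceq\Sigma$ there is a filter with*
$$\mathsf{MMSE}(Y|Z)\preceq\Delta,\qquad I(Y;Z)\le R(\Delta),\qquad \rho_m^2(Y;Z)=t(\Delta).$$

*Proof.* Assume $\Sigma=I_d$. Apply Lemma 4, with the matrix $\Delta$, to $\Sigma_n^{-1/2}Y_{(n)}$. Let $U_n$ be the conditional mean of $Y$ given the output. By data processing, $I(Y;U_n)\le R(\Delta)$ and $\rho_m^2(Y;U_n)\le t(\Delta)$. Also
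$$\mathbb E[(Y-U_n)(Y-U_n)^{\mathsf T}]\preceq(I_d-\Sigma_n)+\Sigma_n^{1/2}\Delta\Sigma_n^{1/2}\longrightarrow\Delta .$$
Since $\mathbb E|U_n|^2\le d$, a subsequence of $(Y,U_n)$ converges in law to a pair $(Y,Z)$. Lower semicontinuity preserves the bounds on $I$ and $\rho_m$. It also gives $\mathbb E\langle v,Y-Z\rangle^2\le\langle v,\Delta v\rangle$ for every $v$, so $\mathsf{MMSE}(Y|Z)\preceq\Delta$. Testing linear functions gives $\rho_m^2(Y;Z)\ge t(\Delta)$. ∎

For proportional error matrices, the finer properties of the balanced filter also survive the limit.

**Theorem 3.** *Let $0<t<1$ and $\beta=(1-t)/t$. There is a filter with output $Z\sim N(0,I_d)$ such that:*

(a) *$\mathsf{MMSE}(Y|Z)=(1-t)\Sigma$ and $\rho_m^2(Y;Z)=t$;*

(b) *$\mathbb E\big[\mathbb E[f(Y)|Z]^{-\beta}\big]\le\exp(-\beta\,\mathbb E\log f(Y))$ for all measurable $f$ with $0<\inf f\le\sup f<\infty$;*

(c) *$I(Y;Z)\le\frac d2\log\frac1{1-t}$, with strict inequality unless $Y$ is Gaussian.*

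*Proof.* Let $Z_n\sim\gamma$ be the output constructed in Section III-B from $Y_{(n)}$. Along a subsequence, $(Y,Z_n)$ converges in law to a pair $(Y,Z)$ with $Z\sim\gamma$. Define contractions from $L^2(P_Y)$ to $L^2(\gamma)$ by
$$T_nf(z)=\mathbb E[f(Y)|Z_n=z],\qquad Tf(z)=\mathbb E[f(Y)|Z=z].$$

For bounded continuous $f$, we have $T_nf\to Tf$ weakly. Differentiating the posterior weights gives
$$\nabla T_nf(z)=DS_n(z)^{\mathsf T}\,\mathsf{cov}\big(Y_{(n)},f(Y)\,\big|\,Z_n=z\big).$$
By Cauchy–Schwarz and Lemma 2, $\int|\nabla T_nf|^2\gamma\le\|f\|_\infty^2\,d/\beta$. The Gaussian Sobolev space embeds compactly in $L^2(\gamma)$, as the Hermite expansion shows. Hence $T_nf\to Tf$ in norm. By density, this holds for every $f\in L^2(P_Y)$.

Taking $f$ linear gives $\mathsf{cov}(\mathbb E[Y|Z])=\lim t\Sigma_n=t\Sigma$. Next apply (4) to $\mathbb E[f(Y)|Y_{(n)}]$ and use Jensen's inequality. This gives (b) for $Z_n$, and hence for $Z$. The expansion leading to (5) then gives $\rho_m^2(Y;Z)\le t$, and linear functions attain this value. This proves (a) and (b).

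For (c), we use the dual formula for Fisher information:
$$J(Z|Y)=\sup_w\mathbb E\big[2\operatorname{div}_zw(Y,Z)-|w(Y,Z)|^2\big].$$
Here $w$ ranges over smooth compactly supported maps $\mathbb R^{2d}\to\mathbb R^d$, and a finite supremum implies that conditional densities exist. The formula shows that $J(Z|Y)$ is lower semicontinuous. By Lemma 3, $J(Z|Y)\le d/(1-t)$, and (7) gives the rate bound.

Suppose that the rate bound is an equality. Then (6) is an equality for almost every conditional law, and $J(P_{Z|Y})=d/(1-t)$ almost surely. Therefore
$$Z=\sqrt t\,W+\sqrt{1-t}\,N_{\mathsf G},$$
where $W$ is a function of $Y$ and $N_{\mathsf G}\sim\gamma$ is independent of $Y$. Characteristic functions show that $W\sim\gamma$.

For a linear function $\ell$, let $\mathbb E[\ell(Y)|W]=\sum_{k\ge1}g_k(W)$ be the Hermite expansion by degree. By (a),
$$t\,\mathsf{var}(\ell(Y))=\mathsf{var}(\mathbb E[\ell(Y)|Z])=\sum_kt^k\|g_k\|_2^2 ,\qquad\text{while}\qquad\sum_k\|g_k\|_2^2\le\mathsf{var}(\ell(Y)).$$
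This forces $\ell(Y)=g_1(W)$. So $Y$ is a linear function of $W$, and is Gaussian. ∎

Part (b) is a case of Borell's reverse hypercontractive inequality for the Gaussian channel [18], with the same exponent. It yields a guarantee that erasure does not provide.

**Corollary 1.** *Let $Z$ be as in Theorem 3 and let $X-Y-Z$. If $A$ is an event determined by $(X,Y)$ and $0<a=\Pr(A)<b<1$, then*
$$\Pr\big(\Pr(A|Z)\ge b\big)\le e^{-\beta D(a\|b)}\le e^{-2\beta(b-a)^2},$$
*where $D$ is the binary divergence.*

*Proof.* Let $G=\frac ab\mathbf 1_A+\frac{1-a}{1-b}\mathbf 1_{A^c}$, so that $\mathbb E\log G=D(a\|b)$. Part (b) for $f(Y)=\mathbb E[G|Y]$, together with Jensen's inequality, gives $\mathbb E[\mathbb E[G|Z]^{-\beta}]\le e^{-\beta D(a\|b)}$. If $\Pr(A|Z)\ge b$, then $\mathbb E[G|Z]\le1$. Apply Markov's inequality and then Pinsker's inequality. ∎

We now identify the worst case. For $0\le\rho\le1$, let $Y_{\mathsf G}\sim N(0,\Sigma)$ and
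$$X_{\mathsf G}=\rho\,\Sigma^{-1/2}Y_{\mathsf G}+\sqrt{1-\rho^2}\,N_{\mathsf G},$$
where $N_{\mathsf G}\sim\gamma$ is independent of $Y_{\mathsf G}$. This pair has maximal correlation $\rho$.

**Theorem 4.** *The region $\mathcal R(X_{\mathsf G};Y_{\mathsf G})$ consists of the triples $(R,\Delta,\varepsilon)$ for which some $\Delta'\succ0$ satisfies*
$$\Delta'\preceq\Sigma,\qquad\Delta'\preceq\Delta,\qquad R(\Delta')\le R,\qquad\rho^2t(\Delta')\le\varepsilon.\tag{8}$$
*If $\mathsf{cov}(Y)=\Sigma$ and $\rho_m(X;Y)\le\rho$, then*
$$\mathcal R(X_{\mathsf G};Y_{\mathsf G})\subseteq\mathcal R(X;Y).$$
*The inclusion is strict whenever $Y$ is not Gaussian.*

*Proof.* Let $\mathcal G$ be the set defined by (8). It is closed, because a bound on $R(\Delta')$ confines $\Delta'$ to a compact set of nonsingular matrices. The filter of Theorem 2 for $\Delta'$ has $\rho_m^2(X;Z)\le\rho^2t(\Delta')$. By Theorem 1, $\mathcal G\subseteq\mathcal R(X;Y)$ for every admissible pair, including the Gaussian one.

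Conversely, take any filter for $Y_{\mathsf G}$ with finite mutual information, and put $\Delta'=\mathsf{MMSE}(Y_{\mathsf G}|Z)$. The Gaussian maximum entropy bound gives $\Delta'\succ0$ and $I(Y_{\mathsf G};Z)\ge R(\Delta')$. Since
$$\mathbb E[X_{\mathsf G}|Z]=\rho\,\Sigma^{-1/2}\mathbb E[Y_{\mathsf G}|Z],$$
linear functions of $X_{\mathsf G}$ give $\rho_m^2(X_{\mathsf G};Z)\ge\rho^2t(\Delta')$. By Theorem 1, $\mathcal R(X_{\mathsf G};Y_{\mathsf G})=\mathcal G$.

If $Y$ is not Gaussian, Theorems 1 and 3 show that $(R,(1-t)\Sigma,\rho^2t)$ is achievable for some $R<\frac d2\log\frac1{1-t}$. This triple is not in $\mathcal G$. ∎

**Example 2.** Let $d=1$ and $\rho=\rho_m(X;Y)>0$. Let $\mathsf{sENSR}_{\varepsilon,R}(X;Y)$ be the least value of $\Delta/\mathsf{var}(Y)$ achievable at rate $R$ and privacy level $\varepsilon$. This is the rate-limited version of the quantity studied in [1]. Theorem 4 gives
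$$\mathsf{sENSR}_{\varepsilon,R}(X;Y)\le\max\Big\{1-\frac{\varepsilon}{\rho^2},\ e^{-2R}\Big\},$$
with equality for jointly Gaussian pairs. The first term is the erasure bound of [1], and the second is Shannon's bound.

Finally, we show that additive Gaussian noise cannot replace the balanced filter. In [1, Lemma 4] it is asserted that such noise attains the bound $1-\varepsilon/\rho_m^2(X;Y)$ for all absolutely continuous pairs.

**Proposition 1.** *Let $Y$ be real, absolutely continuous and not Gaussian, with finite variance. Put $Z_\sigma=Y+\sigma N_{\mathsf G}$ and $\eta^2(\sigma)=\mathsf{var}(\mathbb E[Y|Z_\sigma])/\mathsf{var}(Y)$. Then*
$$\eta^2(\sigma)<\rho_m^2(Y;Z_\sigma)\qquad\text{for all }\sigma>0 .$$
*For each $0<\varepsilon<1$ there is an $X$, having a joint density with $Y$, for which $\rho_m^2(X;Y)>\varepsilon$ and the asserted bound fails.*

*Proof.* Suppose that equality holds for some $\sigma>0$, and put $u(z)=\mathbb E[Y|Z_\sigma=z]$ and $\lambda=\eta^2(\sigma)$. The identity function then maximizes the Rayleigh quotient that defines $\rho_m^2$, so it is an eigenfunction:
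$$\mathbb E\,u(y+\sigma N_{\mathsf G})=\lambda y\qquad\text{for }P_Y\text{-almost every }y.$$
Thus the two-sided Laplace transform of $(u(z)-\lambda z)e^{-z^2/2\sigma^2}$ converges absolutely and vanishes on a set of positive Lebesgue measure. By analyticity and uniqueness, $u(z)=\lambda z$. The density $q$ of $Z_\sigma$ satisfies $\sigma^2q'(z)/q(z)=u(z)-z$, so $Z_\sigma$ is Gaussian. Then $Y$ is Gaussian, a contradiction.

The set $\{\sigma\ge0:\rho_m^2(Y;Z_\sigma)\le\varepsilon\}$ is closed and excludes $0$. If it is nonempty, then $\eta^2<\varepsilon$ at its least element. The function $\eta^2$ is continuous on $(0,\infty)$, is nonincreasing, and tends to zero. So in either case some $\sigma_1>0$ satisfies
$$\eta^2(\sigma_1)<\varepsilon<\rho_m^2(Y;Z_{\sigma_1}).$$
Let $X=Y+\delta N'$, with $N'$ an independent standard normal variable. For small $\delta>0$, lower semicontinuity gives $\rho_m^2(X;Z_{\sigma_1})>\varepsilon$. Every $\varepsilon$-private noise level therefore exceeds $\sigma_1$. Its normalized error is at least $1-\eta^2(\sigma_1)$, which is larger than $1-\varepsilon/\rho_m^2(X;Y)$. ∎

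## Appendix: Achievability in Theorem 1

We first show that deleting an unlikely event can raise correlation only slightly, uniformly over all alphabets.

**Lemma 5.** *Let $\varphi(X)$ have mean zero and variance one, let $\mathcal T$ be any event, and let $r\ge2$ be an integer. Then*
$$\big\|\mathbb E[\varphi(X)\mathbf 1_{\mathcal T}|Z]\big\|_2\le\rho_m(X;Z)+2\sqrt{2/r}+4/r+r^{2r}\Pr(\mathcal T^c).$$

*Proof.* Let $g=g(Z)$ have $\|g\|_2=1$, and write $\rho=\rho_m(X;Z)$. By pigeonhole, some $a\in\{r,r^2,\dots,r^r\}$ satisfies
$$\mathbb E[\varphi^2;\,a<|\varphi|\le ar]+\mathbb E[g^2;\,a<|g|\le ar]\le2/r .$$
Put $\varphi_0=\varphi\mathbf 1_{\{|\varphi|\le a\}}$ and $\varphi_1=\varphi\mathbf 1_{\{|\varphi|>ar\}}$, and define $g_0,g_1$ in the same way. Discarding the two middle parts changes $\mathbb E[\varphi g\mathbf 1_{\mathcal T}]$ by at most $2\sqrt{2/r}$.

We have $\mathbb E|\varphi_1|\le1/(ar)$, $\mathbb E|g_1|\le1/(ar)$ and $|\mathbb E\varphi_0|\le1/a$. So each of the two cross terms is at most $1/r$. The remaining terms satisfy
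$$\mathbb E[\varphi_0g_0\mathbf 1_{\mathcal T}]\le\rho\|\varphi_0\|_2\|g_0\|_2+1/r+a^2\Pr(\mathcal T^c),$$
$$\mathbb E[\varphi_1g_1\mathbf 1_{\mathcal T}]\le\mathbb E[|\varphi_1||g_1|]\le\rho\|\varphi_1\|_2\|g_1\|_2+1/r .$$
Add these bounds, use $\|\varphi_0\|_2\|g_0\|_2+\|\varphi_1\|_2\|g_1\|_2\le1$, and take the supremum over $g$. ∎

**Reduction to finite alphabets.** Fix a single-letter filter. Replace $Z$ by a fine finite quantization of $\mathbb E[Y|Z]$. This changes the error matrix arbitrarily little, and it increases neither $I(Y;Z)$ nor $\rho_m(X;Z)$.

Next replace $P(z|Y)$ by its conditional expectation given $\mathcal P_k$. This preserves the law of $Z$ and does not increase $I(Y;Z)$. Since $Z$ has a finite alphabet, the error matrix and $\rho_m(X;Z)$ converge to their previous values as $k\to\infty$.

As $\mathcal R(X;Y)$ is closed, we may assume $X-Y-V-Z$, where $V$ is a function of $Y$ and both $V$ and $Z$ have finite alphabets. Put $I=I(V;Z)=I(Y;Z)$ and $\hat y(z)=\mathbb E[Y|Z=z]$, and let
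$$\Gamma(v,z)=\mathbb E\big[(Y-\hat y(z))(Y-\hat y(z))^{\mathsf T}\,\big|\,V=v\big].$$
Then $\mathbb E\,\Gamma(V,Z)=\mathsf{MMSE}(Y|Z)$, and $\Gamma\preceq cI_d$ for some constant $c$.

**The codebook.** Fix $0<\delta<1/2$. For sequences $\mathbf v,\mathbf z$ of length $n$, let $L(\mathbf v,\mathbf z)=P(\mathbf v,\mathbf z)/(P(\mathbf v)P(\mathbf z))$, and put $K=e^{n(I+\delta)}$. Let $\mathcal T_0$ be the set of pairs with
$$L\le K,\qquad \frac1n\sum_i\Gamma(v_i,z_i)\preceq\mathsf{MMSE}(Y|Z)+\delta I_d .$$
Let $\mathcal T$ consist of the pairs in $\mathcal T_0$ for which $\Pr(\mathcal T_0|Z^n=\mathbf z)\ge1-\delta$. By the law of large numbers and Markov's inequality, $\Pr(\mathcal T)\to1$.

Put $\ell_{\mathbf z}(\mathbf v)=L(\mathbf v,\mathbf z)\mathbf 1_{\mathcal T}(\mathbf v,\mathbf z)$. Then $0\le\ell_{\mathbf z}\le K$, and $\mathbb E\,\ell_{\mathbf z}(V^n)$ is either zero or in $[1-\delta,1]$.

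Draw $N=\lceil e^{n(I+2\delta)}\rceil$ independent codewords $\mathbf z_m\sim P_Z^n$. Define a function $s$ and an operator $B$ on $L^2(P_V^n)$ by
$$s=\frac1N\sum_m\ell_{\mathbf z_m},\qquad B=\frac1N\sum_m\ell_{\mathbf z_m}\otimes\ell_{\mathbf z_m}.$$
Their expectations over the codebook are $\bar s(\mathbf v)=\Pr(\mathcal T|V^n=\mathbf v)$ and the operator $\bar B$ given by
$$\langle f,\bar Bf\rangle=\big\|\mathbb E[f(V^n)\mathbf 1_{\mathcal T}|Z^n]\big\|_2^2 .$$
Each summand of $B$ has norm at most $K$, and $\|\bar B\|\le1$.

We use the following case of the matrix Bernstein inequality [19]. Consider $N$ i.i.d. positive semidefinite $k\times k$ matrices of norm at most $K\ge1$, whose mean has norm at most one. Their average differs from the mean by more than $\delta$ in norm with probability at most $2k\exp(-N\delta^2/(3K))$.

Here $N/K\ge e^{n\delta}$, while the number of sequences $\mathbf v$ is only exponential in $n$. Apply the inequality to $B$ and to each scalar $s(\mathbf v)$. For large $n$, some codebook then satisfies
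$$\|B-\bar B\|\le\delta,\qquad\max_{\mathbf v}|s(\mathbf v)-\bar s(\mathbf v)|\le\delta .$$
Fix such a codebook, and take $n$ large enough that $\Pr(\mathcal T^c)\le\delta^2/2$.

**The encoder.** We use a truncated likelihood encoder (compare [20]) with an erasure symbol:
$$P(m|\mathbf v)=\frac{\ell_{\mathbf z_m}(\mathbf v)}{(1+2\delta)N}\quad(1\le m\le N),\qquad P(0|\mathbf v)=1-\frac{s(\mathbf v)}{1+2\delta}.$$
Since $s\le1+\delta$ and $\mathbb Es(V^n)\ge1-2\delta$, this is a channel with $\delta/2\le\Pr(M=0)\le4\delta$. Its rate tends to $I+2\delta$.

Estimate $Y_i$ by applying $\hat y$ to the $i$th letter of $\mathbf z_M$, using $\mathbf z_1$ when $M=0$. Whenever $M\ne0$, the pair $(V^n,\mathbf z_M)$ lies in $\mathcal T$. So the average error matrix is at most $\mathsf{MMSE}(Y|Z)+(1+4c)\delta I_d$.

**Privacy.** Let $\varphi(X^n)$ have mean zero and variance one, and put $f=\mathbb E[\varphi|V^n]$. Then
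$$\mathsf{var}(\mathbb E[\varphi|M])=\sum_{m:\,\Pr(M=m)>0}\frac{\big(\mathbb E[f\,P(m|V^n)]\big)^2}{\Pr(M=m)} .$$
We have $\mathsf{var}(s)\le\mathbb E(s-1)^2\le2\delta^2+2\Pr(\mathcal T^c)\le3\delta^2$. Since $f$ is centered, the term $m=0$ is at most $3\delta^2/(\delta/2)=6\delta$.

Because $(1+2\delta)(1-\delta)\ge1$, the other terms sum to at most
$$\langle f,Bf\rangle\le\langle f,\bar Bf\rangle+\delta=\big\|\mathbb E[\varphi(X^n)\mathbf 1_{\mathcal T}|Z^n]\big\|_2^2+\delta .$$
Choose $r$ large in Lemma 5, and then $n$ large. Using $\rho_m(X^n;Z^n)=\rho_m(X;Z)$, we obtain
$$\rho_m^2(X^n;M)\le\big(\rho_m(X;Z)+\delta\big)^2+7\delta .$$
Since $\delta$ is arbitrary, the proof is complete. ∎

## References

[1] S. Asoodeh, F. Alajaji, and T. Linder, "Privacy-aware MMSE estimation," arXiv:1601.07417, 2016.

[2] S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder, "Estimation efficiency under privacy constraints," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

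[3] A. Dembo, A. Kagan, and L. A. Shepp, "Remarks on the maximum correlation coefficient," *Bernoulli*, vol. 7, 2001.

[4] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy, and M. Varia, "Privacy with estimation guarantees," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] B. Rassouli and D. Gündüz, "On perfect privacy," arXiv:1712.08500, 2017.

[6] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[7] C. T. Li and A. El Gamal, "Maximal correlation secrecy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, 1979.

[9] P. Diaconis, K. Khare, and L. Saloff-Coste, "Gibbs sampling, exponential families and orthogonal polynomials," *Statist. Sci.*, vol. 23, 2008.

[10] A. Gu, B. Shi, and K. Tian, "Functional stochastic localization," arXiv:2602.03999, 2026.

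[11] S. K. Donaldson, "Some numerical results in complex differential geometry," *Pure Appl. Math. Q.*, vol. 5, 2009.

[12] R. Berman, S. Boucksom, V. Guedj, and A. Zeriahi, "A variational approach to complex Monge–Ampère equations," *Publ. Math. IHÉS*, vol. 117, 2013.

[13] D. Cordero-Erausquelin and B. Klartag, "Moment measures," *J. Funct. Anal.*, vol. 268, 2015.

[14] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors," arXiv:1902.08582, 2019.

[15] A. V. Kolesnikov, "On Sobolev regularity of mass transport and transportation inequalities," *Theory Probab. Appl.*, vol. 57, 2013.

[16] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[17] E. A. Carlen, "Superadditivity of Fisher's information and logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 101, 1991.

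[18] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[20] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
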